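# Network Topology Recovery from Perturbed Stationary Points by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wai, Scaglione, Barzel and Leshem stated that a random $d$-regular gene network can be recovered, up to a linearization error, from the stationary points of $\Omega(d)$ deletion experiments. This paper gives a short proof that uses neither linearization nor expander graphs. We show that $d+1$ deletions give *exact* recovery on *every* strongly connected graph with all in-degrees equal to $d$, for almost every choice of weights. The original statement leaves the weights unspecified. We show that it is false when read as a claim about all weights, so an exceptional set cannot be avoided.**

***Index Terms*—network identification, stationary points, sparse recovery, generic identifiability**

## I. Introduction

Deleting a gene and recording where the other expression levels settle gives one linear equation for each remaining row of a regulatory network's weight matrix. A row has thousands of entries, while deletions are few. One therefore looks for the sparsest row that fits the data. The difficulty in analyzing this method is that the sensing matrix is produced by the unknown network, through nonlinear equations with no closed-form solution.

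The theme of this paper is that these equations need not be solved, even approximately. We split each node's response across the experiments into a *scale* and a *direction*. Counting parameters shows that generic weights produce generic directions, and identifiability then follows from linear algebra.

**Notation.** We write $\|\boldsymbol b\|_0$ for the number of nonzero entries of $\boldsymbol b$, and $\boldsymbol a_i$ for row $i$ of $\boldsymbol A$. Scalar functions act entrywise. "Null" and "almost every" (a.e.) refer to Lebesgue measure, and "analytic" means real analytic.

### A. Prior Work

The result we revisit is the main identifiability theorem of Wai *et al.* [1, Theorem 1]. Its proof linearizes the stationary equations and truncates a Neumann series. It then derives a restricted isometry bound from Hall's theorem and an expansion estimate of [2]. The precursor [3] takes expansion and exact linearization as hypotheses. The expansion step is unavailable in the regime stated in [1]. The matrix in [1, (32)] has $\mathcal O(1)$ rows with at most $d$ nonzero entries each, so it has zero columns for large $N$, contrary to [1, (43)]. We know of no other proof, and we use no result of [1]–[3]. For linear networks, Hayden *et al.* [4] showed that single-node perturbations can leave the sparsest solution ambiguous.

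Several ideas used below come from elsewhere. Identifiability for almost all weights is a standard notion when the graph is known [5]. In that setting, Vanelli and Hendrickx [6] showed that a known nonlinearity greatly reduces the excitation needed for local identifiability. Sontag [7] bounded the number of experiments for analytic models by counting dimensions. The use of $d+1$ measurements for a generic $d$-sparse vector is known for random sensing matrices independent of that vector [8]. Proving linear independence by isolating a singularity is a familiar device in neural network identification [9].

### B. Contributions and Organization

Our contribution is a change of variables that makes the dimension count work in the presence of feedback. Sections II and III give the model and the recovery problem. Section IV states the theorem, compares it with the original, and contains the entire proof. The appendices are not needed for that proof. They give counterexamples and treat the companion result of [1] on opinion dynamics.

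## II. The Model

Let $G$ be a strongly connected directed graph on $\{1,\dots,N\}$ without loops, in which each node $v$ has a set $\mathcal N(v)$ of exactly $d\ge2$ in-neighbors. An undirected edge counts as two directed edges. The weight $A_{vl}$ is positive for $l\in\mathcal N(v)$ and zero otherwise, so $\boldsymbol A$ is a point of $(0,\infty)^{dN}$. As in [1, Proposition 1 and (27)], node $l$ acts through a known Michaelis–Menten response

$$h_l(y)=\frac{y^{\gamma_l}}{1+\delta_l y^{\gamma_l}},\qquad \gamma_l,\delta_l>0 .$$

Let $P$ be a set of $K$ nodes. Experiment $0$ is unperturbed, and experiment $k\in P$ deletes node $k$, setting $x_k^{(k)}=0$. In each experiment we observe a nonnegative stationary point:

$$x_v^{(k)}=\sum_{l\in\mathcal N(v)}A_{vl}\,h_l\big(x_l^{(k)}\big),\qquad v\ne k. \tag{1}$$

**Assumption 1.** *The observed points are non-trivial: $x_v^{(k)}>0$ whenever $v\neq k$.*

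Positivity propagates along edges. If $G$ stays strongly connected after each deletion, the assumption therefore excludes only the zero vector. The stationary points need not be unique or stable.

## III. Network Topology Recovery Problem

With known dynamics, the recovery problem [1, (21)] separates into rows:

$$\begin{aligned}\hat{\boldsymbol a}_i\in\arg\min_{\boldsymbol b\in\mathbb R_+^N}\ &\|\boldsymbol b\|_0\\ \text{s.t. }\ &x_i^{(k)}=\sum_{l}b_l\,h_l\big(x_l^{(k)}\big),\quad k\in(\{0\}\cup P)\setminus\{i\},\\ &b_l=0,\quad l\in\mathcal S_i .\end{aligned}\tag{2}$$

Here $\mathcal S_i$ is a set of presumed non-edges obtained by pre-processing.

**Assumption 2.** *The true row is feasible, that is, $\mathcal S_i\cap\mathcal N(i)=\emptyset$.*

The proof in [1] uses this when it asserts $\|\hat{\boldsymbol a}_i\|_0\le\|\boldsymbol a_i\|_0$. Without it, the error is at least the weight of a discarded edge.

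## IV. Identifiability from $d+1$ Deletions

**Theorem 1.** *Fix $G$, the response functions, and any $P$ with $K\ge d+1$. For a.e. $\boldsymbol A$, and for all data satisfying Assumptions 1 and 2, problem (2) has the unique solution*

$$\hat{\boldsymbol a}_i=\boldsymbol a_i,\qquad i=1,\dots,N.$$

To obtain the random graph form, recall that a uniformly random graph with prescribed degrees between $3$ and a constant is 3-connected with high probability [10]. So fix $d\ge3$, take a random $d$-regular graph, and draw its weights from any joint density. With high probability, any nonzero stationary points then give $\|\hat{\boldsymbol a}_i-\boldsymbol a_i\|_1=0$ for all $i$, under Assumption 2. This implies the bound $\mathcal O(\epsilon^{\mathsf{gene}})$ of [1, Theorem 1], however the approximation error $\epsilon^{\mathsf{gene}}$ is defined.

**Roadmap of Analysis.** Step 1 makes the data analytic in the weights and introduces the directions. Step 2 shows that the directions are generic. Step 3 shows that a wrong sparse row would force them into a null set.

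**Remark 1.** *Theorem 1 needs no near-linearity, no limit in $N$, and no knowledge of non-edges. It has two qualifications that the statement in [1] does not spell out: Assumption 1 for the perturbed systems, and the exceptional null set. Appendix A shows that dropping either makes the statement false, even for dynamics arbitrarily close to linear. The theorem does not decide whether a particular weighting, such as equal weights, is exceptional. It also leaves out the boundary parameters $\gamma_l=0$ and $\delta_l=0$. For comparison, the linearization in [1] needs $0<h'(0)<\infty$, which forces $\gamma=1$.*

### A. Step 1: Reduction to Directions

We use Sard's theorem (the critical values of a smooth map form a null set) and two elementary facts.

**(F1)** An analytic function on a connected open set either vanishes identically or has a null zero set. In one variable, that null set is countable.

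**(F2)** Let $\Omega\subseteq\mathbb R^n$ be connected and open, and let $\Psi:\Omega\to\mathbb R^n$ be analytic. If $\Psi$ is countable-to-one on some nonempty open set, then the preimage of every null set is null.

To see (F2), suppose the Jacobian determinant vanished throughout that open set. By the constant rank theorem, the fibers near a point of maximal rank would contain curves, a contradiction. By (F1), $\Psi$ is therefore a local diffeomorphism outside a closed null set.

A *branch* is a connected open set $\Omega$ of weights, together with data that depend analytically on $\boldsymbol A\in\Omega$ and satisfy (1) and Assumption 1.

**Lemma 1.** *There are countably many branches such that, for a.e. $\boldsymbol A$, all data satisfying (1) and Assumption 1 lie on these branches.*

*Proof.* Fix an experiment. The equation of node $v$ has a nonzero gradient in row $v$ of $\boldsymbol A$, and that row occurs in no other equation. The positive solutions $(\boldsymbol A,\boldsymbol x)$ thus form an analytic manifold of dimension $dN$. By Sard's theorem, a.e. $\boldsymbol A$ is a regular value of the projection $(\boldsymbol A,\boldsymbol x)\mapsto\boldsymbol A$. Countably many analytic local inverses cover the regular points. To form a branch, choose one inverse for each experiment and a component of their common domain. ∎

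It now suffices to prove Theorem 1 for a.e. $\boldsymbol A$ on one fixed branch.

Let $R$ be a set of $m$ experiments, with $2\le m\le d+1$. Put $\boldsymbol x_v=(x_v^{(k)})_{k\in R}$ and $R_v=R\setminus\{v\}$. Let $\Sigma_v$ be the simplex of probability vectors in $\mathbb R^R$ with support exactly $R_v$. It has dimension $p_v=|R_v|-1$. Define the scale $s_v>0$, the direction $\boldsymbol u_v\in\Sigma_v$ and the rescaled weights $\boldsymbol W$ by

$$h_v(\boldsymbol x_v)=s_v\boldsymbol u_v,\qquad W_{vl}=A_{vl}\,s_l .$$

Then (1) becomes

$$\boldsymbol x_v=\sum_{l\in\mathcal N(v)}W_{vl}\,\boldsymbol u_l\quad\text{on the coordinates }R_v. \tag{3}$$

Write $\boldsymbol u=(\boldsymbol u_v)_v\in\Sigma=\prod_v\Sigma_v$. The pair $(\boldsymbol u,\boldsymbol W)$ determines the states by (3), hence the scales, hence $\boldsymbol A$. Once $\boldsymbol u$ is fixed, the rows of $\boldsymbol W$ can be examined separately, despite the feedback in $G$.

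### B. Step 2: The Directions Are Generic

Saturation of the response enters only through the following lemma.

**Lemma 2.** *Let $h$ be one of the response functions, and let $\boldsymbol q\in\mathbb R^n$ have distinct positive entries. An affine hyperplane contains only countably many $\boldsymbol x>\boldsymbol0$ with $h(\boldsymbol x)$ proportional to $\boldsymbol q$.*

*Proof.* The equation $h(\boldsymbol x)=s\boldsymbol q$ gives

$$x_k(s)=\Big(\frac{sq_k}{1-\delta sq_k}\Big)^{1/\gamma}.$$

Write the hyperplane as $\sum_kc_kx_k=c$, keeping only the terms with $c_k\ne0$, and let $q^*$ be the largest $q_k$ among them. The function $\sum_kc_kx_k(s)-c$ is analytic on $(0,1/(\delta q^*))$. It is not identically zero, since exactly one term diverges at the right endpoint. Apply (F1). ∎

**Proposition 1.** *For every set $R$ of $m$ experiments, with $2\le m\le d+1$:*

*(a) if $Z\subset\Sigma$ is null, then $\boldsymbol u\notin Z$ for a.e. $\boldsymbol A\in\Omega$;*

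*(b) for a.e. $\boldsymbol A\in\Omega$, any $m$ of the vectors $\boldsymbol u_v$ are linearly independent.*

*Proof.* First, (a) implies (b). Since $m\ge2$, any $m$ nodes can be matched to the $m$ experiments so that no node is matched to its own deletion. The determinant of their directions therefore equals $\pm1$ at some point of the closure of $\Sigma$. By (F1), its zero set in $\Sigma$ is null.

*The count.* For each $v$, fix $J_v\subseteq\mathcal N(v)$ of size $p_v$. Record $d$ numbers for node $v$: the $p_v$ free coordinates of $\boldsymbol u_v$, and the $d-p_v$ weights $W_{vl}$ with $l\in\mathcal N(v)\setminus J_v$. Together, the records define an analytic map $\Psi:\Omega\to\mathbb R^{dN}$. Consider the conditions

- (i) the entries of $\boldsymbol u_v$ on $R_v$ are distinct;
- (ii) the vectors $\boldsymbol u_l$, $l\in J_v$, restricted to $R_v$, are linearly independent.

Fix the value of $\Psi$. Under (ii), the right side of (3) maps the unrecorded weights of row $v$ bijectively onto an affine hyperplane of $\mathbb R^{R_v}$. Under (i), Lemma 2 then leaves only countably many possibilities for this row of $\boldsymbol W$. So $\Psi$ is countable-to-one on the open set where every node satisfies (i) and (ii). By (F2), part (a) follows once we show that both conditions hold a.e.

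*Condition (i).* This compares two experiments at a time, so we may take $m=2$. Then (ii) is automatic, because either $J_v$ is empty, or $|J_v|=1$ and $R_v=R$. Let $D$ be the set of nodes whose two states agree throughout $\Omega$. By (F1), on an open set of full measure, every node outside $D$ has two different states. We work on this set and show that $D$ is empty.

At least one of the two experiments deletes a node, and that node is not in $D$. If $D\ne\emptyset$, strong connectivity gives $w\in D$ with an in-neighbor $l\notin D$. For each $v\in D$ the direction is the constant $(\frac12,\frac12)$, so replace the record of $v$ by all $d$ weights in row $v$ of $\boldsymbol W$. The resulting map is countable-to-one, by the count above applied to the nodes outside $D$.

Now $\boldsymbol x_w$ has equal entries and $\boldsymbol u_l$ does not. Subtracting the two coordinates of (3) therefore determines $W_{wl}$ from $\boldsymbol u$ and the rest of row $w$. So the map remains countable-to-one when its coordinate $W_{wl}$ is replaced by $0$. Its image is then null, contradicting (F2).

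*Condition (ii).* We use induction on $m$. The case $m=2$ was just noted, and for $m\geq3$ we have $p_v\ge1$. If $p_v=1$, then (ii) holds because $|R_v|=2$ and a direction has at most one zero entry. Otherwise $2\le p_v<m$, and (ii) follows from (b) applied to any $p_v$ experiments in $R_v$. ∎

### C. Step 3: Completing the Proof

**Proof of Theorem 1.** Fix $i$. As $K\ge d+1$, there is a set $R$ of $d+1$ experiments, none of which deletes $i$. By Assumption 2, an optimal solution $\boldsymbol b$ of (2) has $\|\boldsymbol b\|_0\le d$. It also satisfies

$$\sum_l b_ls_l\,\boldsymbol u_l=\boldsymbol x_i=\sum_{l\in\mathcal N(i)}A_{il}s_l\,\boldsymbol u_l .$$

If $\boldsymbol b$ is supported in $\mathcal N(i)\cup\{i\}$, then Proposition 1(b) gives $\boldsymbol b=\boldsymbol a_i$ for a.e. $\boldsymbol A$.

Otherwise, choose $t\notin\mathcal N(i)\cup\{i\}$ with $b_t\ne0$. Let $T$ be the rest of the support, so that $|T|\le d-1$. Then $\boldsymbol u$ belongs to the set $Z_{t,T}\subseteq\Sigma$ on which some $\boldsymbol x>\boldsymbol 0$ satisfies

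$$h_i(\boldsymbol x)\propto\boldsymbol u_i,\qquad \boldsymbol x\in\operatorname{span}\{\boldsymbol u_l:l\in\mathcal N(i)\},\qquad \boldsymbol u_t\in\operatorname{span}\big(\{\boldsymbol x\}\cup\{\boldsymbol u_l:l\in T\}\big).$$

This set is measurable, being a projection of a $\sigma$-compact set. We show that it is null.

Fix all directions except $\boldsymbol u_t$. Outside a null set of such choices, $\boldsymbol u_i$ has distinct entries. The first two conditions do not involve $\boldsymbol u_t$, and by Lemma 2 they allow only countably many $\boldsymbol x$. For each such $\boldsymbol x$, the third condition confines $\boldsymbol u_t$ to a subspace of dimension at most $d$ that contains a positive vector. This subspace cannot contain $\Sigma_t$, because $\Sigma_t$ and a positive vector together span $\mathbb R^{d+1}$. It therefore meets $\Sigma_t$ in a null set. By Fubini's theorem, $Z_{t,T}$ is null.

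There are finitely many triples $(i,t,T)$, so Proposition 1(a) excludes all of them for a.e. $\boldsymbol A$. ∎

## V. Conclusions

For almost all weights, $d+1$ deletions identify a strongly connected Michaelis–Menten network with all in-degrees equal to $d$, whatever its size. Connectivity serves only to break ties between experiments, and the common in-degree gives each node enough parameters to make its direction generic. Like [1, Theorem 1], the result concerns noiseless data and the $\ell_0$ problem.

## Appendix A: Necessity of the Two Qualifications

**Proposition 2.** *Fix $d\ge4$, $K\ge2$ and $\eta>0$. Let $G$ be a uniformly random $d$-regular graph, $P=\{1,\dots,K\}$, $\mathcal S_i=P\setminus\mathcal N(i)$, and $h(y)=y/(1+y)$. There are positive weights and data, with $\boldsymbol x^{(0)}>\boldsymbol 0$ and all states at most $\eta$, for which some optimal row has $\|\hat{\boldsymbol a}_i-\boldsymbol a_i\|_1\ge1/d$. This occurs*

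*(a) with high probability, for equal weights and all weights near them, if Assumption 1 is dropped;*

*(b) with probability bounded away from zero, under Assumption 1.*

On the observed range $1/(1+\eta)\le h(y)/y\le1$, so these dynamics are as close to linear as desired.

*Proof.* We use three standard observations about (1) for this $h$.

- If $\boldsymbol x\le\boldsymbol Ah(\boldsymbol x)$, iterating the map $\boldsymbol x\mapsto\boldsymbol Ah(\boldsymbol x)$ increases $\boldsymbol x$ to a stationary point.
- A positive stationary point is unique. Given two, with $c=\max_v x_v/x_v'>1$, the inequality $h(cy)<ch(y)$ would give $\boldsymbol x<c\boldsymbol x'$.
- If all row sums are at most $1+\eta$, then all states are at most $\eta$. This follows from the equation of the largest state.

*(a)* If $G$ is connected, each $G-k$ has adjacency norm less than $d$. Take equal weights slightly above $1/d$, or any weights close to these. The row sums lie in $(1,1+\eta)$, so iterating from a small constant vector gives $\boldsymbol x^{(0)}>\boldsymbol0$. After any deletion the weight matrix has norm less than $1$, which forces $\boldsymbol x^{(k)}=\boldsymbol0$. Only one nontrivial equation remains in (2). An optimal row then has one nonzero entry and misses at least $d-1$ edges.

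*(b) The graph.* With high probability, the nodes of $P$ have $dK$ distinct neighbors outside $P$, which we call *marked*. Given these edges, $H=G-P$ is uniform with degrees in $\{d-1,d\}$, so it is connected with high probability [10].

Root a spanning tree of $H$ at a leaf, and take a lowest node whose subtree has at least $K$ marks. That subtree has at most $(d-1)(K-1)+1$ marks, so at least $K$ lie outside it. Pruning leaves from both parts gives disjoint connected sets $C,C'$ with exactly $K$ marks each.

Given $H$, the assignment of marks to $P$ is uniform. With probability at least $1/(dK)!$, every $k\in P$ therefore has exactly one neighbor in each of $C$ and $C'$. Exchanging names if necessary, choose $i\in H\setminus(C\cup C')$ adjacent to some $j\in C$. Choose any $j'\in C'$. For each $k\in P$, choose a neighbor $k^*\notin C\cup C'\cup\{i\}$.

*The weights.* Put $\lambda=\eta/3$. For $\boldsymbol t\in[0,1]^K$, start from zero weights and assign the following.

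- Each node of $C$ spreads incoming weight $1+\lambda$ evenly over its neighbors in $C$, and likewise for $C'$.
- Both edges between $k$ and $k^*$ get weight $1+\lambda$.
- The edges from $k$ into $C$ and $C'$ get weights $\lambda t_k$ and $\lambda(1-t_k)$.
- Each edge into $i$ gets weight $1/d$.

Then add $\tau\in[0,\lambda/d]$ to every edge. All row sums are at most $1+\eta$.

In experiment $k$, let $U_k$ consist of $C$, $C'$ and the pairs $\{l,l^*\}$ with $l\in P\setminus\{k\}$. Iterating from $\lambda\boldsymbol1_{U_k}$ gives a stationary point whose states on $U_k$ lie in $[\lambda,\eta]$. For $\tau>0$ it satisfies Assumption 1. For $\tau=0$, the set $U_k$ receives no input from outside. By compactness and uniqueness, the states on $U_k$ are thus continuous in $(\boldsymbol t,\tau)$. Define

$$F_k=\frac{h(x_j^{(k)})}{h(x_j^{(0)})}-\frac{h(x_{j'}^{(k)})}{h(x_{j'}^{(0)})},\qquad k\in P.$$

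When $\tau=t_k=0$, deleting $k$ leaves $C$ unchanged. By monotonicity and connectedness it strictly lowers every state in $C'$, so $F_k>0$. Symmetrically, $F_k<0$ when $\tau=0$ and $t_k=1$. These signs persist for small $\tau>0$. The Poincaré–Miranda theorem [11] states that a continuous map $[0,1]^K\to\mathbb R^K$ with such signs on opposite faces has a zero.

At this zero, the responses of $j$ and $j'$ are proportional across all experiments. Moving the weight $A_{ij}$ onto $j'$, suitably rescaled, gives a feasible row with at most $d$ nonzero entries that omits $j$. Either this row is optimal, or every optimal row has fewer than $d$ nonzero entries. In both cases an optimal row omits an edge of weight at least $1/d$. ∎

## Appendix B: Opinion Dynamics

The companion statement [1, Theorem 2] concerns a strongly connected graph with in-degrees at most $d$. Each agent is linked to $\ell$ of $S$ stubborn agents, chosen at random. The stubborn opinions in $S$ experiments form an invertible matrix $\boldsymbol Z$. With $\phi(r)=\mu(|r|)r$ and $1-\epsilon\le\mu\le1$, one seeks the sparsest nonnegative row satisfying

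$$\sum_jA_{ij}\,\phi\big(x_j^{(k)}-x_i^{(k)}\big)=-\sum_sB_{is}\,\phi\big(z_s^{(k)}-x_i^{(k)}\big),\qquad k=1,\dots,S, \tag{4}$$

where the right side is known.

That statement needs a condition on $\ell$. Let $\epsilon=0$, let $S$ be fixed, and let $\ell\le d-2$. Take a directed cycle of hubs, each joined in both directions to $d-1$ leaves of its own. With high probability, all leaves of some hub $i$ choose the same stubborn agents. By (4) at these leaves $p$, the $d-1$ vectors $\boldsymbol x_p-\boldsymbol x_i$ lie in the span of $\ell$ vectors $\boldsymbol z_s-\boldsymbol x_i$. Moving $\boldsymbol a_i$ along the resulting dependence until an entry vanishes gives a sparser feasible row, whatever the weights.

**Proposition 3.** *Suppose every set of at most $2d+1$ agents can be matched to distinct stubborn neighbors, as holds when $\ell\ge2d+1$. For every $\boldsymbol A$ and a.e. $\boldsymbol B$, there is $\epsilon_0(\boldsymbol A,\boldsymbol B,\boldsymbol Z)>0$ such that recovery is exact for $\epsilon<\epsilon_0$.*

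*Proof.* For $\epsilon=0$, the states are the rows of $\boldsymbol{MZ}$, where

$$\boldsymbol M=\big(\operatorname{Diag}(\boldsymbol{A1}+\boldsymbol{B1})-\boldsymbol A\big)^{-1}\boldsymbol B$$

is row-stochastic and rational in $\boldsymbol B$. Given at most $2d+1$ agents, let the weights of their matching tend to infinity. By (4), their rows of $\boldsymbol M$ tend to distinct coordinate vectors. By (F1), these rows are independent for a.e. $\boldsymbol B$. Hence any $2d$ or fewer of the vectors $\boldsymbol x_j-\boldsymbol x_i$, $j\ne i$, are independent.

For $\epsilon>0$, each stationary point solves the linear system with its weights multiplied by factors in $[1-\epsilon,1]$. The vectors $\phi(\boldsymbol x_j-\boldsymbol x_i)$ therefore keep this independence when $\epsilon$ is small. A sparsest solution has zero $i$th entry and differs from $\boldsymbol a_i$ in at most $2d$ entries, so it equals $\boldsymbol a_i$. ∎
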